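# A Short Proof of the Optimality of Deadline-aware Highest Latency First Scheduling

Claude

*Autonomous unpublished manuscript*

*Abstract*—The utility of information measures how fresh the pending updates of a sensor-actuator network are, and it vanishes for an update that misses its deadline. A theorem of Sinha and Roy states that, in a symmetric network with their conflict avoidance rule, *Deadline-aware Highest Latency First* (HLF-D) maximizes the expected utility among work-conserving policies. It assumes that channel states, sensor activations and deadlines do not depend on the policy. This paper gives a short, complete proof under the same assumptions. The proof rests on one invariant: a competing policy never holds more samples than HLF-D, and each of its samples that is fresher than the stalest sample of HLF-D has an identical counterpart under HLF-D. The same argument covers activations that do depend on the policy, provided that the actuation time and next deadline are drawn independently at each delivery from a law common to all sensors.

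*Index Terms*—Age of Information, Utility of Information, Greedy Scheduling, Packet Deadline, Latency, Sample-Path Comparison.

## I. INTRODUCTION

Age of Information records how long a receiver has gone without newer knowledge of a source. In a control loop, part of this time is spent on processing and actuation, which a scheduler cannot shorten. The remainder, during which a ready sensor waits for the channel, is the *latency*.

### A. Background and Motivation

Sinha and Roy [1] model an industrial wireless sensor-actuator network (IWSAN) in which a waiting sample loses utility as its latency grows, and is lost if it misses a hard deadline. Their policy HLF-D rescues the sample that is about to be lost, if there is one, and otherwise serves the stalest sample. Their main result [1, Theorem-I] is that this policy is optimal.

The argument in [1] sorts the active samples of two policies by priority and compares the lists position by position. A sample that reaches its deadline jumps to the front of its list, which disturbs the alignment. This leads to four cases with four subcases each. One subcase is worked out in [1], and the others are said to be similar. Our aim is a proof in which these cases do not arise.

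### B. Related Work

Highest latency first scheduling without deadlines is studied in [2]. Paper [3] carries the priority-ordered lists of [1] over to a model with repaired flow-lines and tardiness penalties, which we do not treat. We know of no proof of [1, Theorem-I] other than the original.

Running two policies on the same randomness and propagating an order between their states is a standard method. Kadota *et al.* [4] and Sun *et al.* [5] use it to show that serving the largest age first is optimal in symmetric systems. For queues with deadlines, sample-path comparisons of the waiting customers go back at least to [6] and [7], where the goal is to minimize losses. We borrow this method. The size comparison in our invariant also appears in [1, Lemma-II], and the critical samples of two policies are compared in [1, Lemma-III]. None of these results is assumed below.

### C. Contribution

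For the symmetric model of [1], with conflict avoidance and work-conserving policies, this paper:

- Replaces the comparison of sorted lists by an inclusion between multisets. Deadlines are then handled by one observation: if HLF-D passes over its stalest sample to rescue a fresher one, a competitor holding that fresher sample must part with it too.
- Proves [1, Theorem-I] under its original assumption of policy-independent activations, in every slot of every sample path and for arbitrary tie-breaking.
- Removes that assumption when actuation times and deadlines are independent and identically distributed (i.i.d.) over deliveries.

### D. Outline of the paper

Sections II and III set up the model and the objective. Section IV contains the proof. Section V examines the hypotheses, and Section VI concludes.

## II. SYSTEM MODEL

### A. Basic Modelling

The model is that of [1]. There are $M$ sensor-actuator pairs and one controller, operating in slots $t=1,\dots,T$. The sensors share a channel that is ON with probability $p$ and OFF otherwise. The network is symmetric: the channel and the weight $\alpha>0$ are the same for all sensors.

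A sensor is *active* while it has a sample waiting, *inactive* while its actuator is working, and permanently *out of service* once its sample has been dropped. The initial condition is common to all policies. It specifies the active samples at $t=1$, together with the first activation time and deadline of each inactive sensor.

### B. Functionality

An active sample has a *state* $x=(L,\ell)$, a pair of nonnegative integers read at the beginning of the slot. The latency $L$ is the number of slots its sensor has waited since becoming active. The laxity $\ell$ is the number of further slots it can wait and still meet its deadline. We call the sample *due* if $\ell=0$.

The *conflict avoidance* rule of [1] governs each slot as follows.

- **Channel ON.** If there are due samples, one of highest utility, that is, of least latency, is declared *critical*. The deadlines of the other due samples are extended by one slot. The scheduled sample is delivered and leaves. The critical sample is dropped unless it is the one scheduled.
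- **Channel OFF.** The deadlines of all due samples are extended by one slot, and no sample leaves.

Thus **the critical sample leaves under every policy**, by delivery or by dropping. Due samples of equal latency have the same state, so the state of the critical sample does not depend on how ties are broken.

### C. Age Evolution

A sample that stays gains one unit of latency. It also loses one unit of laxity, unless it was due, in which case the extension makes it due again. Its state therefore changes by the map

$$\varphi(L,\ell)=\bigl(L+1,\ \max\{\ell-1,0\}\bigr). \tag{1}$$

A sensor whose sample is delivered in slot $s$ becomes active again in slot $s+1+c$, with state $(0,d-1)$. Here $c\ge0$ is its actuation time and $d\ge1$ is its next relative deadline.

## III. MATHEMATICAL FORMULATIONS

We describe a collection of samples by the multiset of their states. For a multiset $A$, let $A(x)$ be the number of copies of $x$, and let $|A|$ be the total number of elements. The inclusion $A\subseteq B$ means that $A(x)\le B(x)$ for all $x$. Sums, differences and images under $\varphi$ are taken with multiplicity.

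Under a policy $\pi$, let $S_t^\pi$ be the active samples at the beginning of slot $t$. Let $R_t^\pi\subseteq S_t^\pi$ be those that survive the slot, and let $N_{t+1}^\pi$ be the samples newly active in slot $t+1$, all of which have latency $0$. Then

$$S_{t+1}^\pi=\varphi(R_t^\pi)+N_{t+1}^\pi. \tag{2}$$

By [1, eqs. (11)–(12)], a dropped sample has utility $0$, and an active sample has utility

$$u(L)=k\,(L+1)^{-\beta},\qquad k,\beta>0.$$

We use only that $u$ is nonnegative and nonincreasing. Write $V(A)=\sum_{(L,\ell)\in A}u(L)$.

**Objective Function:** The expected weighted sum utility of information (EXWSUoI) is $E[O_T^\pi]$, where

$$O_T^\pi=\frac{\alpha}{TM}\sum_{t=1}^T V(S_t^\pi). \tag{3}$$

The admissible class $\Pi$ consists of the non-anticipative policies, possibly randomized, that are *work-conserving*: they schedule a sample whenever one is active. Although the system description in [1] mentions idling, its problem statement and its proof both concern work-conserving policies. Section V shows that this restriction is necessary.

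The following is the standing assumption in the proof of [1, Theorem-I].

***Assumption I:*** *In each slot, all policies see the same channel state and the same number of newly active samples, with the same deadlines.*

In particular, $N_t^\pi$ does not depend on $\pi$ under this assumption.

## IV. OPTIMALITY OF SCHEDULING POLICY

We first recall the policy and define the invariant. Lemma-I shows that the invariant orders the utilities, Lemma-II shows that it survives service, and Theorem-I follows by induction.

***Definition (HLF-D [1]):*** *Schedule the critical sample if there is one, and otherwise an active sample of greatest latency. Ties may be broken in any way.*

In an ON slot with an active sample, HLF-D therefore loses exactly one sample, while any admissible policy loses at least one.

Let $m(A)$ be the greatest latency in $A$, with $m(\emptyset)=0$. Let $A^{<m}$ be the part of $A$ with latency less than $m$.

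***Definition (Dominance):*** *We write $H\succeq P$ if*

$$|P|\le|H|\qquad\text{and}\qquad P^{<m(H)}\subseteq H. \tag{4}$$

***Lemma-I:*** *If $H\succeq P$, then $V(H)\ge V(P)$.*

**Proof:** Put $m=m(H)$ and $C=P^{<m}$, so that $C$ is contained in both $H$ and $P$. Latencies in $H-C$ are at most $m$, and latencies in $P-C$ are at least $m$. Hence

$$V(H-C)\ \ge\ (|H|-|C|)\,u(m)\ \ge\ (|P|-|C|)\,u(m)\ \ge\ V(P-C).$$

Add $V(C)$ to both ends. ∎

***Lemma-II:*** *Let HLF-D and an admissible policy begin a slot with active samples $H$ and $P$, respectively, and with the same channel state. If $H\succeq P$, then their surviving samples satisfy $H'\succeq P'$.*

**Proof:** The claim is immediate if the channel is OFF or $P$ is empty. Otherwise $H$ is nonempty as well. Then $H$ loses exactly one sample, say of state $h$, and $P$ loses at least one. So $|P'|\le|H'|$.

We have $P'\subseteq P$ and $m(H')\le m(H)$, and $H'$ differs from $H$ only at $h$. The inclusion in (4) can therefore fail only at the state $h$, and only if $h$ occurs in $P$ and has latency less than $m(H)$. Suppose that both conditions hold.

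Since HLF-D passed over a staler sample, $h$ is critical in $H$. Any due state of $P$ with smaller latency than $h$ would lie in $P^{<m(H)}\subseteq H$, which is impossible because $h$ has the least latency among the due states of $H$. So $h$ is also the critical state of $P$, and a copy of it leaves $P$. Consequently

$$P'(h)\le P(h)-1\le H(h)-1=H'(h). \qquad ∎$$

***Theorem-I (Optimality of HLF-D):*** *Consider a symmetric IWSAN with conflict avoidance that satisfies Assumption I. For every initial condition, every horizon $T$ and every admissible (work-conserving) policy $\pi$, on every sample path,*

$$V(S_t^{\text{HLF-D}})\ge V(S_t^\pi),\qquad t=1,\dots,T. \tag{5}$$

*Hence $E[O_T^{\text{HLF-D}}]=\max_{\pi\in\Pi}E[O_T^\pi]$.*

**Proof:** Fix the channel states, the activations and all random choices of the two policies. Write $H_t=S_t^{\text{HLF-D}}$ and $P_t=S_t^\pi$. We show that $H_t\succeq P_t$ for all $t$.

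**Base case:** $H_1=P_1$.

**Inductive step:** Suppose $H_t\succeq P_t$. By Lemma-II, the survivors satisfy $H'\succeq P'$. Assumption I gives

$$N_{t+1}^\pi\subseteq N_{t+1}^{\text{HLF-D}}, \tag{6}$$

in fact with equality. By (2), $|P_{t+1}|\le|H_{t+1}|$.

If $H'$ is empty, so is $P'$, and (6) says that $P_{t+1}\subseteq H_{t+1}$. Otherwise put $m=m(H')$. The map $\varphi$ raises every latency by one and new samples have latency $0$, so $m(H_{t+1})=m+1$ and

$$P_{t+1}^{<m+1}=\varphi\bigl((P')^{<m}\bigr)+N_{t+1}^\pi\ \subseteq\ \varphi(H')+N_{t+1}^{\text{HLF-D}}=H_{t+1}.$$

Thus $H_{t+1}\succeq P_{t+1}$, which completes the induction.

Lemma-I now gives (5). Summing over $t$ and taking expectations proves the last assertion. ∎

## V. RESULTS AND DISCUSSION

In a closed loop, Assumption I may fail, because a policy that drops a sample loses all later activations of that sensor. The proof, however, needs only the inclusion (6), and the invariant itself can supply it.

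***Corollary-I (Closed loop):*** *In Theorem-I, replace Assumption I by the following. The channel process does not depend on the policy. At each delivery, the pair $(c,d)$ is drawn from one fixed law common to all sensors, independently of the channel and of all preceding events and decisions. Then HLF-D still maximizes $E[O_T^\pi]$ over $\Pi$.*

**Proof:** Give both policies the same channel states. Draw i.i.d. pairs $(c_s,d_s)$, $s=1,\dots,T$, from the given law, independently of all other randomness. In each system, assign $(c_s,d_s)$ to the sensor whose sample is delivered in slot $s$, if there is one. Decisions up to and including slot $s$ do not depend on this pair, so each system has its correct distribution.

Run the induction of Theorem-I with the hypothesis that $H_s\succeq P_s$ for all $s\le t$. A delivery occurs exactly when the channel is ON and some sample is active. Since $|P_s|\le|H_s|$, every delivery slot $s\le t$ of $\pi$ is also a delivery slot of HLF-D.

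In either system, $N_{t+1}$ consists of the activations prescribed by the initial condition, together with one state $(0,d_s-1)$ for each delivery slot $s$ with $s+c_s=t$. Hence (6) holds, and the rest of the proof is unchanged. ∎

Two examples, both with $p=1$ and $T=2$, show that the hypotheses cannot simply be deleted.

*Work conservation is needed.* Take one sensor with state $(0,1)$ and actuation time $1$, so that no new activation falls within the horizon. HLF-D collects total utility $u(0)$. A policy that idles in the first slot collects $u(0)+u(1)$, because (3) rewards a sample for as long as it waits.

*Some condition on activations is needed.* Take two sensors with states $(1,2)$ and $(0,2)$, and with actuation times $1$ and $0$, respectively. HLF-D serves the first sensor and collects $u(1)$ in the second slot. Serving the second sensor reactivates it at once and yields $u(2)+u(0)>u(1)$. Equal weights and a common channel are therefore not sufficient by themselves.

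## VI. CONCLUSION

In the symmetric network with conflict avoidance, the optimality of HLF-D among work-conserving policies follows from the single relation (4). The relation is preserved because HLF-D removes either a stalest sample or a sample that its competitor cannot keep. This proves the theorem of Sinha and Roy under their assumption of policy-independent activations, and extends it to closed loops with i.i.d. actuation times and deadlines.
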